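# On the number of measurements needed by gradient descent for sparse spike estimation: $k^2d$ for all initializations, $kd$ for each one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the basin of attraction of gradient descent depends on the number of spikes, when $k$ separated spikes of unit amplitude in $\mathbb R^d$ are estimated from $m$ random Gaussian Fourier measurements at resolution $\lambda$. Existing guarantees require about $k^2d$ measurements, whereas experiments suggest $kd$. We prove that both orders are right, for two different questions. At logarithmic separation, and up to logarithmic factors, the largest error per spike from which the descent always converges is $\lambda\min(1,\sqrt{m/(k^2d)})$. Thus, for $kd\ll m\ll k^2d$, some initializations with errors far below the resolution lose a spike forever, although there is no spurious critical point near them. In contrast, any initialization that has errors of order $\lambda$ and is independent of the frequencies succeeds with high probability from $kd\,\mathrm{polylog}(m)$ measurements.

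## 1 Introduction

Let $x_0=\sum_{i=1}^k\delta_{t_i^*}$ be a sum of spikes in $\mathbb R^d$, with minimal separation $\epsilon=\min_{i\ne j}|t_i^*-t_j^*|$. It is observed through

$$y=Ax_0,\qquad (Ax)_l=\frac1{\sqrt m}\int e^{-\mathrm i\langle\omega_l,t\rangle}\,\mathrm dx(t),\quad l=1,\dots,m, \tag{1}$$

where the frequencies $\omega_l$ are independent with law $\mathcal N(0,\lambda^{-2}I)$. For $\theta=(t_1,\dots,t_k)$, put $\phi(\theta)=\sum_i\delta_{t_i}$. The non-convex approach estimates $\theta^*=(t_1^*,\dots,t_k^*)$ by the gradient descent

$$\theta_{n+1}=\theta_n-\tau\lambda^2\nabla g(\theta_n),\qquad g(\theta)=\tfrac12\|A\phi(\theta)-y\|_2^2 . \tag{2}$$

Explicit basins of attraction for this problem were obtained in [2, 3]. Traonmilin, Aujol, Bénard and Leclaire [1] asked whether such bounds describe the true basin. They answered for one spike and for the region of strong convexity. For several spikes, they estimated the basin numerically, by perturbing each spike at random.

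The multi-spike guarantees of [1–3] use the restricted isometry property (RIP) of [4], which requires $m\gtrsim k^2d$ up to logarithms. Experiments in compressive clustering suggest that $m$ of order $kd$ is enough [5]. Belhadji and Gribonval [6] showed that proofs based on coherence cannot go below $k^2d$. A dependence on $k$ that is linear up to logarithms is known for convex recovery [7]. Other studies of the non-convex geometry [8–10] concern deterministic measurement models. These works leave open whether gradient descent itself has a quadratic barrier.

### Contributions

We settle this question up to logarithmic factors. As in the experiments of [1], amplitudes are equal to one, there is no noise, and frequencies are not weighted. The results hold in every dimension, for every step $0<\tau\le1/2$, and for every configuration with $\epsilon\ge C_0\lambda\sqrt{\log m}$.

- In Section 3, we show that with $kd\log^4m$ measurements, up to a constant, $g$ has no spurious critical point whose spikes are all within $\lambda$ of their targets. We also bound from below the largest error per spike $\beta$ from which the descent always converges.
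- In Section 4, we prove a matching upper bound on the true basin. If $\epsilon/\lambda$ is polylogarithmic in $m$ and $m\ge kd\,\mathrm{polylog}(m)$, then, up to powers of $\log m$,
$$\beta\asymp\lambda\min\Big(1,\sqrt{\frac m{k^2d}}\Big). \tag{3}$$
Hence no improvement of the RIP can remove the factor $k^2$ from a guarantee that covers all initializations with errors of order $\lambda$.
- In Section 5, we show that any *given* initialization with errors at most $r\lambda$ succeeds with high probability once $m\ge kd\,(e^{r^2}\log m)^C$. For fixed $r$, this matches the number $kd$ of unknowns up to logarithms.

A related gap between uniform and non-uniform recovery is known for greedy algorithms on a grid [11, 12]. There, the bad object is a signal aligned with the Gram matrix. We borrow this idea of alignment. Here, however, the signal is fixed before the frequencies are drawn, and a whole nonlinear trajectory must be controlled.

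## 2 Tools

We rescale so that $\lambda=1$. We write $L=\log m$ and assume throughout that

$$k\ge2,\qquad m\ge kd,\qquad 0<\tau\le\tfrac12,\qquad \epsilon\ge C_0\sqrt L, \tag{4}$$

where $C_0$ is a large absolute constant. The constants $c$, $C$ and those in $O(\cdot)$ are absolute and do not depend on $C_0$. Since our failure probabilities are $C/m$, we may assume that $m$ is large. A quantity is *negligible* if it is $O(m^{-30})$.

The Euclidean norm of $\mathbb R^d$ is $|\cdot|$, and that of $(\mathbb R^d)^k$ is $\|\cdot\|_2$. The norm $\|\cdot\|$ of a multilinear form is its supremum over unit vectors.

**Definition 2.1** (Basin and uniform radius). *The basin $\mathcal B$ is the set of $\theta_0$ from which (2) converges to $\theta^*$, up to a permutation of the spikes. We set*

$$Q_r=\{\theta:\max_i|t_i-t_i^*|\le r\},\qquad \beta=\sup\{r:Q_r\subset\mathcal B\}.$$

We will use the functions

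$$K(x)=e^{-|x|^2/2},\quad K_m(x)=\frac1m\sum_{l=1}^m\cos\langle\omega_l,x\rangle,\quad N=K_m-K,\quad f(x)=\nabla K(x)=-xK(x).$$

Note that $\mathbb EN=0$. We also write $K(r)=e^{-r^2/2}$ for real $r$, and $u_i=t_i-t_i^*$. Iteration (2) reads

$$t_i^{n+1}=t_i^n+\tau\sum_{j=1}^k\big[\nabla K_m(t_i^n-t_j^*)-\nabla K_m(t_i^n-t_j^n)\big]. \tag{5}$$

**Lemma 2.1.** *For all $q\ge0$, $\|\nabla^qK(x)\|\le2\sqrt{q!}\,e^{-|x|^2/4}$. In particular, $K$ and its first four derivatives are negligible for $|x|\ge\epsilon/5$.*

*Proof* In a unit direction $v$, the $q$-th derivative is $(-1)^q\mathrm{He}_q(\langle x,v\rangle)K(x)$. Cramér's inequality gives $|\mathrm{He}_q(s)|\le2\sqrt{q!}\,e^{s^2/4}$. By Banach's theorem, a symmetric form attains its norm on the diagonal. □

Let $\sigma=\sqrt{dL/m}$ and $p=2\lceil L\rceil$. By Markov's inequality, any random variable $S$ satisfies $|S|\le e\|S\|_{L^p}$ with probability at least $1-m^{-2}$.

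**Lemma 2.2.** *Let $(F_x)_{x\in\mathcal X}$ be real functions of $\omega$ with $\mathbb E|F_x|^q\le q!\,V^2B^{q-2}$ for all integers $q\ge2$, where $V\ge1$. Suppose that $\mathcal X$ is a union of at most $m^2$ subsets of $\mathbb R^{3d}$ of diameter at most $m$, on each of which $x\mapsto F_x(\omega)$ is $(m+|\omega|)^{10}$-Lipschitz. Then, for every $I\subset\{1,\dots,m\}$,*

$$\Big\|\sup_x\Big|\frac1m\sum_{l\in I}(F_x(\omega_l)-\mathbb EF_x)\Big|\Big\|_{L^p}\le C(V\sigma+B\sigma^2).$$

**Lemma 2.3.** *Let $\eta=C_1L^2\sqrt{kd/m}$, with $C_1$ a large absolute constant, and suppose $\eta\le1$. With probability at least $1-C/m$, we have $\max_l|\omega_l|^2\le CdL$ and, for all $\theta,\theta'\in Q_{2\sqrt L}$, the block matrices*

$$\big(\nabla^2N(t_i-t_j')\big)_{i,j}\quad\text{and}\quad\big(\nabla^2(K_m-\mathbf 1_{i=j}K)(t_i-t_j')\big)_{i,j}$$

*have operator norm at most $\eta$.*

*Proofs* See Appendix A. □

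## 3 Lower bound on the uniform radius

As in [1], we call a set a strong basin if it is stable under (2) and the iterates converge linearly in it.

**Theorem 3.1.** *Suppose $\eta\le1/4$. On the event of Lemma 2.3, the following holds for every $r>0$ with $K(r)\ge2\eta$.*

- *If $\theta_n\in Q_r$, then*
$$\|\theta_{n+1}-\theta^*\|_2\le(1-\tau K(r)/2)\,\|\theta_n-\theta^*\|_2. \tag{6}$$
- *The set $\Lambda_r=\{\theta\in Q_r:\|\theta-\theta^*\|_2\le rK(r)/\eta\}$ is a strong basin.*

*Consequently,*

$$\beta^2\ge\log\Big(1+\frac{c\,m}{k^2dL^4}\Big). \tag{7}$$

*Proof* The hypothesis implies $r\le\sqrt L$. The $j$-th bracket of (5) equals $\int_0^1\nabla^2K_m(t_i-t_j^*-su_j)u_j\,\mathrm ds$. For $j=i$, the same integral with $K$ in place of $K_m$ equals $f(u_i)$. Lemma 2.3 thus gives

$$u_i^{n+1}=(1-\tau K(u_i^n))u_i^n+\tau(T_nu^n)_i,\qquad\|T_n\|\le\eta, \tag{8}$$

which implies (6). If $\theta_n\in\Lambda_r$, then also $|u_i^{n+1}|\le(1-\tau K(r))r+\tau\eta\|u^n\|_2\le r$. So $\Lambda_r$ is stable.

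Let $X=1/(k\eta^2)$ and $s^2=\log(1+X/12)$. If $X\le12$, then $s^2\le\min(1,X/e)$, so $Q_s\subset\Lambda_1$. If $X>12$, then $K(s)^2\ge6k\eta^2$, so $Q_s=\Lambda_s$. This proves (7). □

**Remark 3.1.** Suppose only that $m\ge Ce^{r^2}kdL^4$. By (6), $\theta^*$ is the only critical point in $Q_r$, and the Euclidean ball of radius $r$ is a strong basin.

Moreover, let $\theta_0\in Q_{r/2}$, and after each step project $t_i$ onto the ball of radius $r/2$ around $t_i^0$. The product of these balls contains $\theta^*$ and lies in $Q_r$, so (6) holds at every step. This projected descent therefore has no quadratic barrier. The plain descent can fail only by leaving $Q_r$.

## 4 An upper bound on the uniform radius

Put $\rho=\sqrt{m/(k^2d)}$ and $\gamma=\epsilon^{-10}$. Until Corollary 4.1, we assume

$$kd\,\epsilon^{60}\le m\le k^2d\,\epsilon^{-60}. \tag{9}$$

When $\epsilon$ is of order $\sqrt L$, this is the whole range between $kd$ and $k^2d$, up to logarithms.

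Label the spikes so that $|t_1^*-t_2^*|=\epsilon$. Let $Z$ be the set of points within $\epsilon/4$ of the segment $[t_1^*,t_2^*]$. Every other $t_j^*$ is at distance at least $\epsilon$ from both endpoints. It is therefore at distance at least $\sqrt3\epsilon/2$ from the segment, and more than $\epsilon/2+2$ from $Z$.

A displaced spike exerts a weak random force on distant spikes. We first show that small displacements of the spikes $3,\dots,k$ can make these forces add up to a prescribed field. Fix a deterministic signed measure $\mu$ on $Z$ of total variation at most $2\epsilon^7$, and define

$$\Psi=-\frac1d\,\Delta K*\mu,\qquad a_j=\frac{2m}{kd}\int\nabla K_m(s-t_j^*)\,\mathrm d\mu(s)\quad(j\ge3). \tag{10}$$

Let $Z'$ be the union of $Z$ and the unit balls around $t_3^*,\dots,t_k^*$. Let $J(t)=\{j\ge3:|t-t_j^*|>1\}$.

**Lemma 4.1.** *With probability at least $1-C/m$, we have $\max_j|a_j|\le\epsilon^8\rho/2$ and*

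$$\sup_{t\in Z'}\Big|\sum_{j\in J(t)}\nabla^2K_m(t-t_j^*)a_j-\nabla\Psi(t)\Big|\le\epsilon^{-11}.$$

This field fades as the displaced spikes return to their targets.

**Lemma 4.2.** *With probability at least $1-C/m$, the following holds whenever*

$$\|\theta_0-\theta^*-(0,0,a_3,\dots,a_k)\|_2<\rho. \tag{11}$$

*If $t_1^s,t_2^s\in Z$ for all $s\le n$, then $|u_j^s|\le\gamma$ for $j\ge3$ and $s\le n+1$. Moreover, for $i=1,2$,*

$$t_i^{n+1}=t_i^n+\tau\Big(\sum_{j=1}^2\big[f(t_i^n-t_j^*)-f(t_i^n-t_j^n)\big]+(1-\tau)^n\nabla\Psi(t_i^n)+O(\gamma)\Big). \tag{12}$$

We will use the field to carry the first spike to $t_2^*$, where it is trapped together with the second. Traps in which several components fit one target are familiar in mixture models [14]. From now on, we place the origin at $t_2^*$.

**Lemma 4.3.** *There is an absolute constant $0<c_2\le0.005$ with the following property. Suppose that $\nabla\Psi=\nabla\Psi_0+O(\gamma)$ on the ball $|t|^2\le1/2$, where $\Psi_0$ is even and $-\frac1{2\tau}I\preceq\nabla^2\Psi_0\preceq0$ on that ball. Then (12) leaves invariant the set*

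$$\mathcal P=\{(t_1,t_2):|t_1-t_2|\le1.4,\ |t_1+t_2|\le2c_2\}.$$

**Theorem 4.1** (Upper bound on the basin). *Assume (4) and (9). With probability at least $1-C/m$, the box $Q_{\epsilon^8\rho}$ contains a non-empty open set of initializations for which*

$$\min_i|t_i^n-t_1^*|\ge\epsilon-1\qquad\text{for all }n\ge1/\tau.$$

*In particular, $\beta\le\epsilon^8\sqrt{m/(k^2d)}$.*

*Proofs* See Appendix B for the three lemmas and the theorem. □

We can now state (3) precisely.

**Corollary 4.1.** *Assume (4) and $m\ge kd\,\epsilon^{60}$. With probability at least $1-C/m$,*

$$cL^{-2}\min(1,\rho)\le\beta\le\epsilon^{31}\min(1,\rho).$$

*Proof* The lower bound follows from (7). If $\rho\le\epsilon^{-30}$, the upper bound follows from Theorem 4.1. Otherwise, start the first two spikes at $(t_1^*+t_2^*)/2$. They coincide at all times, so $\beta\le\epsilon/2$. □

## 5 Convergence from a given initialization

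The displacements (10) depend on the frequencies. Without such a dependence, the barrier disappears.

**Theorem 5.1.** *There is an absolute constant $C_2$ with the following property. Assume (4), let $r>0$, and suppose that*

$$m\ge kd\,(Le^{r^2})^{C_2}. \tag{13}$$

*For every fixed $\theta_0\in Q_r$, with probability at least $1-C/m$,*

$$\|\theta_n-\theta^*\|_2\le\big(1-\tau K(r+1)/2\big)^n\|\theta_0-\theta^*\|_2\qquad\text{for all }n\ge0.$$

*Proof* See Appendix C. □

The difficulty is to show that no spike leaves $Q_{r+1}$. In other problems, this kind of implicit regularization is proved by leave-one-out arguments [15]. Here, every measurement involves every spike, and for lattice configurations the interactions of different pairs are strongly dependent. We instead expand the trajectory over trees, as in the analysis of message passing [16]. We bound the terms by summing over partitions of the measurement indices, in the spirit of [17].

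Theorem 5.1 applies to an initialization in $Q_r$ that is drawn at random or computed from independent measurements. It also gives the following picture of the basin.

**Corollary 5.1.** *Fix $0<s<1$. Let $k\to\infty$ with $d$ at most polynomial in $k$, $m=\lceil k^{1+s}d\rceil$ and $\epsilon=C_0\sqrt L$. With probability tending to one,*

$$\beta=k^{-(1-s)/2+o(1)},$$

*while $\mathcal B$ contains a fraction at least $1-m^{-1/2}$ of the volume of $Q_r$ for $r=c\sqrt{s\log k}$.*

*Proof* The first claim follows from Corollary 4.1. For the second, (13) holds if $c$ is small. By Fubini's theorem, the expected fraction of $Q_r$ outside $\mathcal B$ is at most $C/m$. Apply Markov's inequality. □

Thus random starts succeed up to a constant fraction of the separation, while the uniform radius tends to zero polynomially. In this regime, experiments with random initializations, such as those of [1], do not measure the uniform radius.

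## 6 Conclusion

Up to logarithmic factors, gradient descent needs $k^2d$ random Fourier measurements to converge from all initializations that are accurate to the resolution. It needs only $kd$ to converge from any given one. The quadratic barrier comes from trajectories that leave a region without spurious critical points, and confining each spike near its starting point removes it.

The exponents have not been optimized, and (9) makes the upper bound an asymptotic statement. It deteriorates polynomially with $\epsilon/\lambda$ and does not cover $m<kd(\epsilon/\lambda)^{60}$. Unknown amplitudes and noise remain to be studied. It is also open whether greedy initializations, which do depend on the frequencies, behave like independent ones.

## A Proofs for Section 2

*Proof of Lemma 2.2* Take an $m^{-30}$-net of each piece of $\mathcal X$, with $m^{Cd}$ points in total. By Bernstein's inequality and a union bound, the maximum over the net exceeds

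$$C\Big(V\sqrt{(dL+s)/m}+B(dL+s)/m\Big)$$

with probability at most $e^{-s}$. Integrating this tail gives the bound on the net. The discretization error is $O(m^{-20})$ in $L^p$. □

For Lemma 2.3 we use the following result of Brugiapaglia, Dirksen, Jung and Rauhut.

**Theorem A.1** ([13, Theorem 1.1]). *Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^D$, whose coordinates are bounded by $B$. Let $T\subset\{z:\|z\|_1\le\sqrt s\}$ and $0<\delta<c$. If $m\ge CB^2\delta^{-2}s\log(eD)\log^2(sB^2/\delta)$, then, with probability at least $1-2e^{-\delta^2m/(sB^2)}$,*

$$\sup_{z\in T}\Big|\frac1m\sum_l|\langle z,X_l\rangle|^2-\mathbb E|\langle z,X\rangle|^2\Big|\le C\delta\Big(1+\sup_{z\in T}\mathbb E|\langle z,X\rangle|^2\Big).$$

*Proof of Lemma 2.3* The bound on $|\omega_l|$ is standard. The two matrices differ by negligible blocks, so we treat the first.

Let $\|\cdot\|_m$ and $\|\cdot\|_*$ be the $L^2$ norms for the empirical and Gaussian laws of $\omega$. For unit vectors $w,w'\in\mathbb R^{kd}$, put $G(\omega)=\sum_i\langle\omega,w_i\rangle e^{\mathrm i\langle\omega,t_i\rangle}$, and define $G'$ from $w',\theta'$ in the same way. Then

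$$\sum_{i,j}\nabla^2N(t_i-t_j')[w_i,w_j']=\mathrm{Re}\big(\langle G,G'\rangle_*-\langle G,G'\rangle_m\big).$$

By polarization, it suffices to bound $|\|F\|_m^2-\|F\|_*^2|$ for $F=G\pm G'$. Separation gives $\|F\|_*\le3$. We can write

$$F=\sum_{a=1}^{2k}z_a\langle\omega,v_a\rangle e^{\mathrm i\langle\omega,s_a\rangle},\qquad|v_a|=1,\quad\|z\|_1\le2\sqrt k.$$

Define $\tilde F$ by two modifications. First move each $(v_a,s_a)$ to a fixed $m^{-3}$-net of its possible values, of size $D\le m^{Cd}$. Then clip $\langle\omega,v_a\rangle$ to $[-B,B]$, with $B=C\sqrt L$.

For a fixed unit $v$, the quantity $(\sum_l(|\langle\omega_l,v\rangle|-B)_+^2)^{1/2}$ is a 1-Lipschitz function of a standard Gaussian vector, with second moment at most 1. With probability at least $1-1/m$, it is therefore at most $C\sqrt{dL}$ on the whole net. The triangle inequality then gives

$$\|F-\tilde F\|_m+\|F-\tilde F\|_*\le C\sqrt{kdL/m}.$$

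Apply Theorem A.1 to the $D$ clipped features, with $s=4k$ and $\delta=CL^2\sqrt{kd/m}$. It gives $|\|\tilde F\|_m^2-\|\tilde F\|_*^2|\le C\delta$ uniformly, which proves the lemma. □

## B Proofs for Section 4

Put $\nu=\sqrt{kd/m}$ and $M=2\epsilon^7$. By (4) and (9),

$$\nu,\rho\le\epsilon^{-30},\qquad\nu\rho=k^{-1/2},\qquad\sigma\sqrt k=\nu\sqrt L\le\nu\epsilon,\qquad\eta\le\gamma^2. \tag{14}$$

*Proof of Lemma 4.1* Let $s_j(\omega)=\int\sin\langle\omega,s-t_j^*\rangle\,\mathrm d\mu(s)$. Then $|s_j|\le M$ and $a_j=-\frac2{kd}\sum_l\omega_ls_j(\omega_l)$. Let $a_j^I$ be the same sum restricted to $l\notin I$. The mean of $\omega s_j(\omega)/M$ is negligible, so Lemma 2.2 gives, for every $I$,

$$\big\|\max_j|a_j^I|\big\|_{L^p}\le CM\sigma/\nu^2=CM\sqrt L\,\rho. \tag{15}$$

With $I=\emptyset$ and $\sqrt L\le\epsilon/C_0$, this proves the first claim.

The component of the field along a unit vector $v$ is

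$$\frac2{kdm}\sum_{l,l'}\langle\omega_l,v\rangle\langle\omega_l,\omega_{l'}\rangle\sum_{j\in J(t)}\cos\langle\omega_l,t-t_j^*\rangle\,s_j(\omega_{l'}).$$

*Terms with $l\ne l'$.* Their sum is four times the average, over all subsets $I\subset\{1,\dots,m\}$, of

$$-\frac1m\sum_{l\in I}F_{t,v}(\omega_l;a^I),\qquad F_{t,v}(\omega;b)=\langle\omega,v\rangle\sum_{j\in J(t)}\langle\omega,b_j\rangle\cos\langle\omega,t-t_j^*\rangle.$$

Fix $b$ with $\|b\|_2=1$. The mean of $F=F_{t,v}(\cdot\,;b)$ is negligible. Also $\|F\|_{L^q}\le Cq\sqrt k$, and

$$\mathbb EF^2\le\sum_{j,j'\in J(t)}\nabla^4K(t_j^*-t_{j'}^*)[v,v,b_j,b_{j'}]\le C.$$

Splitting the moments at $|F|=C\sqrt kL$ shows that Lemma 2.2 applies with $V=C$ and $B=C\sqrt kL$. Its bound is then $C\sigma$, by (14).

We apply this conditionally on $(\omega_l)_{l\notin I}$, use (15), and average over $I$. The supremum over $(t,v)$ of the off-diagonal sum thus has $L^p$ norm at most $C\sigma\sqrt k\,M\sqrt L\,\rho=CML/\sqrt k$.

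*Terms with $l=l'$.* They form an empirical mean of functions bounded by $2M|\langle\omega,v\rangle||\omega|^2/d$. Truncate these functions at $|\omega|^2\le CdL$. With probability at least $1-1/m$ no sample is affected, and the mean changes negligibly. By Lemma 2.2, the deviation from the mean is uniformly $O(ML\sigma)=O(ML/\sqrt k)$.

Since $\mathbb E[\omega|\omega|^2\sin\langle\omega,x\rangle]=\nabla\Delta K(x)$, the mean is

$$\frac1{kd}\sum_{j\in J(t)}\int\big\langle v,\,-\nabla\Delta K(t-s)+\nabla\Delta K(t+s-2t_j^*)\big\rangle\,\mathrm d\mu(s).$$

We have $|\nabla\Delta K|\le d\|\nabla^3K\|$ and $|J(t)|\ge k-3$. The first part is therefore $\langle v,\nabla\Psi(t)\rangle+O(M/k)$. The second is $O(M/k)$, because at most one $j$ satisfies $|t+s-2t_j^*|<\epsilon$.

The total error is $O(ML/\sqrt k)=O(\epsilon^{-51})$. □

*Proof of Lemma 4.2* With probability at least $1-C/m$, all $x,x'$ within $4\epsilon$ of a common difference $t_i^*-t_j^*$ satisfy

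$$|\nabla N(x)|+\|\nabla^2N(x)\|\le C\sigma,\qquad\|\nabla^2N(x)-\nabla^2N(x')\|\le C\sigma(|x-x'|+\sigma). \tag{16}$$

The first bound is Lemma 2.2 with $V=B=C$. For the second, apply that lemma with $V=C$ and $B=C/\sigma$ to

$$\langle\omega,v\rangle^2\,\frac{\cos\langle\omega,x\rangle-\cos\langle\omega,x'\rangle}{|x-x'|+\sigma}.$$

When $|x|,|x'|\ge\epsilon/2$, the bounds (16) also hold for $K_m$. We work on this event and on those of Lemmas 2.3 and 4.1, and argue by induction on $n$.

Write $\hat u=(u_j)_{j\ge3}$, $U=\epsilon^8/\nu$ and $D_n=\|\hat u^n-(1-\tau)^na\|_2$. We have $\|a\|_2\le U/2$, $D_0\le\gamma^2U$ and $|u_j^0|\le\gamma$.

Suppose that $|u_j^n|\le\gamma$ for all $j\ge3$. Among these spikes, (8) applies with a submatrix of the matrix of Lemma 2.3. By (16), the brackets $j=1,2$ of (5) add $O(\sigma)$ to each of their forces. Hence

$$D_{n+1}\le(1-\tau)D_n+\tau\big((\gamma^2+\eta)\|\hat u^n\|_2+C\sigma\sqrt k\big).$$

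By (14), this propagates the bounds $D_n\le C\gamma^2U$ and $\|\hat u^n\|_2\le U$.

For $t\in Z'$, Lemma 4.1 and (16) now give

$$\begin{aligned}
\Big|\sum_{j\in J(t)}&\big[\nabla K_m(t-t_j^*)-\nabla K_m(t-t_j^n)\big]-(1-\tau)^n\nabla\Psi(t)\Big|\\
&\le\epsilon^{-11}+C\big(\sigma\sqrt kD_n+\sigma U^2+\sigma^2\sqrt kU\big)\\
&\le\epsilon^{-11}+C\big(\epsilon^9\gamma^2+\epsilon^{17}\rho+\epsilon^9\sigma\big)=O(\gamma/\epsilon).
\end{aligned}$$

Taking $t=t_1^n$ or $t_2^n$, and using (16) for the brackets $j=1,2$, we obtain (12).

For $i\ge3$, the point $t_i^n$ is far from $Z$, so $\nabla\Psi(t_i^n)/M$ is negligible. Therefore

$$|u_i^{n+1}|\le(1-\tau/2)\gamma+C\tau\gamma/\epsilon\le\gamma,$$

which closes the induction. □

*Proof of Lemma 4.3* Put $z=(t_1+t_2)/2$ and $w=(t_1-t_2)/2$. On $\mathcal P$ we have $|w|+|z|<1/\sqrt2$, and $f(t_i-t_1^*)$ is negligible.

The function $\Phi=K+(1-\tau)^n\Psi_0$ is even. On the ball $|t|^2\le1/2$, its Hessian lies between $-I/\tau$ and $-I/3$. Averaging the two equations (12) gives

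$$z^+=z+\tfrac\tau2\big[\nabla\Phi(w+z)-\nabla\Phi(w-z)\big]+O(\tau\gamma).$$

Thus $|z^+|\le(1-\tau/3)c_2+C\tau\gamma\le c_2$.

Let $q(s)=e^{-s^2/2}-2e^{-2s^2}$. Half the difference of the two equations is

$$w^+=\big((1-\tau q(|w|))I+\tau H\big)w+O(\tau(c_2+\gamma)),$$

where $H$ is an average of $(1-\tau)^n\nabla^2\Psi_0$ over $[t_2,t_1]$. The matrix in parentheses has its eigenvalues in $[0,1-\tau q(|w|)]$.

Since $(sq(s))'\le1+4e^{-3/2}<2$, the map $s\mapsto(1-\tau q(s))s$ is increasing. Since $q(0.7)>0.03$, we get

$$|w^+|\le0.7(1-0.03\tau)+C\tau(c_2+\gamma)\le0.7,$$

provided $c_2$ is chosen small and then $C_0$ large. □

*Proof of Theorem 4.1* Write $t_1^*=-\epsilon\mathbf e$, with $|\mathbf e|=1$. The open set (11) lies in $Q_{\epsilon^8\rho}$. We will choose $\mu$ so that Lemma 4.3 applies and $(t_1^n,t_2^n)$ reaches $\mathcal P$ by time $1/\tau$, both spikes staying in $Z$. Lemmas 4.2 and 4.3 then keep these two spikes within distance 1 of $t_2^*$ forever. They also keep all other spikes within $\gamma$ of their targets, which proves the theorem.

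*Case $\tau\ge\epsilon^{-6}$.* Take $\mu=b\,\delta_{s_0}$, with $s_0=t_1^*+\mathbf e$ and

$$b=\frac{\epsilon\sqrt e}{\tau(1+1/d)}\le2\epsilon^7.$$

Then $\Psi(t)=b(1-|t-s_0|^2/d)K(t-s_0)$. Hence $\tau\nabla\Psi(t_1^*)=\epsilon\mathbf e$ and $\tau\|\nabla^2\Psi\|\le C\epsilon$. On the unit ball $\nabla\Psi=O(\gamma)$, so Lemma 4.3 applies with $\Psi_0=0$. By (12), $|t_1^1|+|t_2^1|=O(\epsilon\gamma)$. The pair is in $\mathcal P$ after one step.

*Case $\tau<\epsilon^{-6}$.* Let $\alpha=c_1/\epsilon$, with $c_1$ a small absolute constant. Let $\mu$ have density $\epsilon^5(2\pi)^{-1/2}e^{\alpha^2/2}\cos(\alpha s)$ on the segment $\{s\mathbf e:-5\epsilon/4\le s\le\epsilon/4\}$. Write $t=x\mathbf e+y$ with $y\perp\mathbf e$, and consider the tube

$$\mathcal T=\{-\epsilon-1\le x\le1,\ |y|^2\le1/2\}\subset Z.$$

Extending the density to the whole line changes $\nabla\Psi$ by $O(\gamma)$ on $\mathcal T$, and turns $\Psi$ into the even function

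$$\Psi_0(t)=\epsilon^5h(y)\cos(\alpha x),\qquad h(y)=\frac{\kappa-|y|^2}d\,e^{-|y|^2/2},\qquad\kappa=d-1+\alpha^2.$$

We claim that, on $\mathcal T$,

$$-C\epsilon^5I\preceq\nabla^2\Psi_0\preceq0,\qquad\nabla\Psi_0(t)=-b_1(t)\,x\mathbf e-b_2(t)\,y,\qquad c\epsilon\le b_1,b_2\le C\epsilon^5. \tag{17}$$

For $d=1$, there is no variable $y$ and $h=\alpha^2$, so (17) is immediate. For $d\ge2$, put $s=|y|^2\le1/2$. Then

$$\nabla h=-\frac{e^{-s/2}}d(\kappa+2-s)y,\qquad\nabla^2h=-\frac{e^{-s/2}}d\big[(\kappa+2-s)I-(\kappa+4-s)yy^T\big].$$

The least eigenvalue of the bracket is $\kappa(1-s)+2-5s+s^2\ge\kappa/4$. Hence $c\le h\le C$ and $-CI\preceq\nabla^2h\preceq-cI$. The Hessian of $h(y)\cos(\alpha x)$ in a direction $(x',y')$ is thus at most

$$-c\alpha^2x'^2-c|y'|^2+Cc_1\alpha|x'||y'|\le0.$$

The other bounds in (17) follow from the same formulas. As $C\epsilon^5\le1/(2\tau)$, Lemma 4.3 applies.

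For $n\le1/\tau$, we have $(1-\tau)^n\ge1/3$. Let $\xi^n$ be the $x$ or $y$ component of $t_1^n$ or $t_2^n$. While both spikes are in $\mathcal T$, (12) and (17) give

$$\xi^{n+1}=(1-\tau b^{(n)})\xi^n+O(\tau),\qquad c\epsilon\le b^{(n)}\le1/(2\tau).$$

So $\xi^n=\pi_n\xi^0+O(1/\epsilon)$, with $0\le\pi_n\le(1-c\tau\epsilon)^n$. By induction, both spikes stay in $\mathcal T$. At $n=\lfloor1/\tau\rfloor$, their norms are $O(\epsilon e^{-c\epsilon}+1/\epsilon)$, so the pair is in $\mathcal P$. □

## C Proof of Theorem 5.1

### C.1 A moment bound for diagrams

Let $\omega_0$ be an additional independent frequency. A *diagram* is a tree in which each vertex carries a multilinear form on $\mathbb R^d$, with one argument per incident edge. Its *value* is obtained by contracting along all edges. We allow three kinds of vertices:

- deterministic vertices, whose forms have norm at most 1;
- random vertices $a=1,\dots,n$, with forms $\nabla^{q_a}N(x_a)$ at deterministic points $x_a$;
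- at most one marked vertex, with form $\omega_{l_0}^{\otimes q}$ for a fixed $l_0\in\{0,\dots,m\}$.

**Lemma C.1.** *Consider a diagram with $w$ vertices, whose deterministic forms and points $x_a$ depend on $\mathbf j\in\{1,\dots,k\}^n$. Suppose that $x_a$ depends only on $j_1,\dots,j_a$, and that its $k$ values as $j_a$ alone varies are $\epsilon/2$-separated. Then*

$$\sum_{\mathbf j}|\mathbb E\,\mathrm{value}(\mathbf j)|\le(Cw)^{2w}(kd/m)^{n/2}.$$

*Proof* Expand $N=\frac1m\sum_l(\cos\langle\omega_l,\cdot\rangle-K)$ at each random vertex. A choice of labels $l$ partitions the random and marked vertices into blocks of equal labels. There are at most $w^w$ partitions. Fix one, and let $b$ be its number of unmarked blocks. It arises from at most $m^b$ labelings, each of weight $m^{-n}$. The expectation vanishes if an unmarked block is a singleton, so we may assume $b\le n/2$.

*Powers of $d$.* By independence, the expectation is the contraction of the graph in which each block is merged into one vertex. This vertex carries the expected tensor product of the forms of the block. The graph is connected and has $n-b$ edges outside a spanning tree. Fix a coordinate on each of these edges, in $d^{n-b}$ ways. Removing leaves one at a time bounds each remaining contraction by the product of the norms of the forms.

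*Powers of $k$.* In a block $\Gamma$, expand the centerings and write the cosines as exponentials. Recall that $\mathbb E[(\mathrm i\omega)^{\otimes q}e^{\mathrm i\langle\omega,x\rangle}]=\nabla^qK(x)$. The form of the block is thus a combination, with coefficients of total modulus at most $2^{|\Gamma|}$, of forms

$$\nabla^{q'}K\Big(\sum_{a\in S}\pm x_a\Big)\otimes\bigotimes_{a\notin S}\nabla^{q_a}K(x_a).$$

Here $a$ runs over the random vertices of $\Gamma$, and $S$ over subsets of them.

Let $q_\Gamma$ be the total degree of $\Gamma$. If $\Gamma$ is unmarked, let $a_*$ be its largest element. By Lemma 2.1, each of these forms has norm at most

$$2^{|\Gamma|+1}\sqrt{q_\Gamma!}\;e^{-|x_{a_*}+z|^2/4},$$

where $z$ depends only on the $j_a$ with $a<a_*$. For the marked block, the same bound holds without the exponential.

Choose one term in each block, and sum over $j_n,j_{n-1},\dots,j_1$ in this order. By separation, each of the $b$ indices $j_{a_*}$ contributes at most $1+ke^{-\epsilon^2/64}\le2$. Each other index contributes at most $k$.

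Since $\sum_\Gamma q_\Gamma\le2w$, the partition contributes at most $C^w\sqrt{(2w)!}\,(kd/m)^{n-b}$. We conclude with $n-b\ge n/2$ and $kd\le m$. □

### C.2 Expansion of the trajectory

Put $H=Le^{r^2}$ and $n_0=\lceil4L/(\tau K(r+1))\rceil$, so that $\tau n_0\le CH$. By (13), $K(r+1)\ge2\eta$.

It suffices to prove that $\theta_n\in Q_{r+1}$ for $n\le n_0$. Indeed, (6) then gives $\|\theta_{n_0}-\theta^*\|_2\le m^{-2}r\sqrt k\le1$. From then on, (6) keeps the iterates in the Euclidean unit ball around $\theta^*$, which lies in $Q_{r+1}$.

Define the deterministic trajectory $\bar u_i^{n+1}=\bar u_i^n+\tau f(\bar u_i^n)$, with $\bar u^0=u^0$. It satisfies $|\bar u_i^n|\le r$, and

$$\|I+\tau\nabla f(\bar u_i^n)\|\le1+\tau|\bar u_i^n|^2K(\bar u_i^n)\le1+|\bar u_i^n|^2-|\bar u_i^{n+1}|^2.$$

For a sequence $\xi$, let $X=\mathcal G\xi$ be the solution of

$$X_i^{n+1}=X_i^n+\tau\nabla f(\bar u_i^n)X_i^n+\tau\xi_i^n,\qquad X^0=0.$$

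By telescoping, there are deterministic matrices $\Pi_i(n,s)$ with

$$X_i^n=\tau\sum_{s<n}\Pi_i(n,s)\xi_i^s,\qquad\|\Pi_i(n,s)\|\le e^{r^2}. \tag{18}$$

Let $W_u(t)=\sum_j[N(t-t_j^*)-N(t-t_j^*-u_j)]$. On $Q_{r+1}$, iteration (5) reads

$$u_i^{n+1}=u_i^n+\tau\big(f(u_i^n)+\nabla W_{u^n}(t_i^*+u_i^n)+O(m^{-25})\big). \tag{19}$$

We expand around $\bar u^n$, omitting the time index. The Taylor coefficients are the multilinear maps

$$D_q(X_1,\dots,X_q)_i=\frac1{q!}\nabla^{q+1}K(\bar u_i)[\,\cdot\,,X_{1,i},\dots,X_{q,i}]\qquad(q\ge2),$$

$$R_q(X_1,\dots,X_q)_i=\frac1{q!}\sum_{j=1}^k\sum_{\iota=0}^1(-1)^\iota\,\nabla^{q+1}N(x_{ij\iota})[\,\cdot\,,X_{1,i}-\iota X_{1,j},\dots,X_{q,i}-\iota X_{q,j}]\qquad(q\ge0),$$

where $x_{ij\iota}=t_i^*+\bar u_i-t_j^*-\iota\bar u_j$. Define $R_q'$ like $R_q$, with $\nabla^{q+2}N$ and two free arguments. The $R'_q$ are the Taylor coefficients of $u\mapsto\nabla^2W_u(t_i^*+u_i)$.

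Consider rooted ordered trees $\mathfrak t$ whose nodes have type $D$ or $R$, each $D$ node having at least two children. There are at most $8^v$ such trees of size $|\mathfrak t|=v$. All leaves have type $R$, so at least half of the nodes have type $R$.

If the root of $\mathfrak t$ has subtrees $\mathfrak t_1,\dots,\mathfrak t_q$, define recursively

$$\xi_{\mathfrak t}=(D_q\text{ or }R_q)(X_{\mathfrak t_1},\dots,X_{\mathfrak t_q}),\qquad X_{\mathfrak t}=\mathcal G\xi_{\mathfrak t},$$

according to the type of the root. Put $B_{\mathfrak t}=R_q'(X_{\mathfrak t_1},\dots,X_{\mathfrak t_q})$ for an $R$ root, and $B_{\mathfrak t}=0$ otherwise.

Let $P=\lceil50L\rceil$ and $\zeta=c_3H^{-2}$, with $c_3\le1/32$ a small absolute constant.

**Lemma C.2.** *If $C_2$ is large enough, then, with probability at least $1-1/m$, all trees with $|\mathfrak t|\le P$ satisfy*

$$S_{\mathfrak t}:=\max_{i,\,1\le l\le m,\,n\le n_0}\big(|X_{\mathfrak t,i}^n|+|\langle\omega_l,X_{\mathfrak t,i}^n\rangle|\big)+\tau\sum_{n\le n_0}\max_i\|B_{\mathfrak t,i}^n\|\le\zeta^{|\mathfrak t|}.$$

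*Proof* Let $y$ be one of the vectors $\nabla f(\bar u_i^n)X_{\mathfrak t,i}^n$ and $\xi_{\mathfrak t,i}^n$. For $0\le l\le m$, expand $\langle\omega_l,y\rangle^p$ using the recursive definitions. Fix the times in (18) and the values of $\iota$. For each child of an $R$ node, fix also whether it is evaluated at the index $i$ or $j$ of that node.

What remains is a sum of diagram values, over one index $j$ per $R$ node. The diagram consists of $p$ copies of $\mathfrak t$ attached to a marked vertex, with the matrices $\Pi$ inserted as deterministic vertices. The choices just fixed, together with the normalization of the deterministic forms, have total weight at most $(CH^2)^{p|\mathfrak t|}$.

Number the $R$ nodes so that ancestors come first. At each such node, the first index of $x_{ij\iota}$ is either the fixed root index or the summation index of an ancestor. As $j$ varies, the points $x_{ij\iota}$ are separated by $\epsilon-2r\ge\epsilon/2$. So Lemma C.1 applies, with at most $3p|\mathfrak t|\le CL^2$ vertices, of which at least $p|\mathfrak t|/2$ are random. This gives

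$$\mathbb E\langle\omega_l,y\rangle^p\le\chi^{p|\mathfrak t|},\qquad\chi=H^C(kd/m)^{1/4}.$$

Since $p$ is even and $\omega_0$ is independent of $y$, we also have $\mathbb E|y|^p\le\mathbb E\langle\omega_0,y\rangle^p$.

The matrix $B=B_{\mathfrak t,i}^n$ is symmetric, so $\|B\|^p\le\operatorname{tr}B^p$. Each diagonal entry of $B^p$ has an expansion of the same kind. The $p$ roots now form a path, with a coordinate vector at both ends. Hence $\mathbb E\|B\|^p\le d\chi^{p|\mathfrak t|}$.

Finally, $X_{\mathfrak t,i}^n$ is $\tau$ times the sum of the two vectors $y$ over earlier times. Summing absolute values over time costs a factor $CH$ in $L^p$. The factor $d^{1/p}$ and the maximum over $(i,l)$ cost a constant. By (13),

$$\|S_{\mathfrak t}\|_{L^p}\le CH\chi^{|\mathfrak t|}\le(\zeta/100)^{|\mathfrak t|}.$$

Markov's inequality bounds the failure probability by $\sum_{v\ge1}8^v100^{-pv}\le1/m$. □

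### C.3 Comparison with the true trajectory

We work on the events of Lemmas 2.3 and C.2. Let

$$Y=\sum_{|\mathfrak t|\le P}X_{\mathfrak t},\qquad\tilde u=\bar u+Y,\qquad\tilde t_i=t_i^*+\tilde u_i.$$

Then $|Y_i^n|\le16\zeta\le1/2$ for $n\le n_0$.

*The sequence $\tilde u$ almost solves (19).* The functions $K$ and $N$ are entire. Expanding by multilinearity therefore gives

$$f(\tilde u_i)-f(\bar u_i)-\nabla f(\bar u_i)Y_i+\nabla W_{\tilde u}(\tilde t_i)=\sum_{\mathfrak t}\xi_{\mathfrak t,i},\qquad\nabla^2W_{\tilde u}(\tilde t_i)=\sum_{\mathfrak t}B_{\mathfrak t,i},$$

where the sums run over the trees whose root subtrees all have size at most $P$.

For such a tree, bound the derivatives of $K$ by Lemma 2.1. Bound those of $K_m$ using $|\omega_l|^2\le CdL$ and the estimates of Lemma C.2 on $\langle\omega_l,X\rangle$. This gives

$$|\xi_{\mathfrak t,i}|+\|B_{\mathfrak t,i}\|\le CkdL\,\zeta^{|\mathfrak t|-1}.$$

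The sums thus converge absolutely. The trees with $|\mathfrak t|>P$ contribute at most $Cm^2\sum_{v>P}8^v\zeta^{v-1}\le Cm^22^{-P}$, which is negligible. Since $Y=\mathcal G\sum_{|\mathfrak t|\le P}\xi_{\mathfrak t}$, the sequence $\tilde u$ satisfies (19), with its own $O(m^{-25})$ term. Moreover,

$$\tau\sum_{n\le n_0}\max_i\|\nabla^2W_{\tilde u^n}(\tilde t_i^n)\|\le C\zeta. \tag{20}$$

*Stability.* Let $E^n=u^n-\tilde u^n$, so that $E^0=0$. Suppose that $\|E^s\|_2\le m^{-10}$ for all $s\le n$, where $n<n_0$. Both trajectories then lie in $Q_{r+1}$ up to time $n$. Subtracting their equations gives $E=\mathcal G\xi$ up to time $n+1$, with

$$\begin{aligned}
\xi_i={}&\big[f(u_i)-f(\tilde u_i)-\nabla f(\bar u_i)E_i\big]+\big[\nabla W_u(t_i)-\nabla W_{\tilde u}(t_i)\big]\\
&+\big[\nabla W_{\tilde u}(t_i)-\nabla W_{\tilde u}(\tilde t_i)\big]+O(m^{-25}).
\end{aligned}$$

We bound the three brackets in turn.

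- The first is $O((\zeta+m^{-10})|E_i|)$.
- By Lemma 2.3, the second has norm at most $\eta\|E\|_2$ as a vector of $\mathbb R^{kd}$.
- Since $\|\nabla^3W_{\tilde u}\|\le Ck(dL)^{3/2}\le Cm^3$, the third is at most $(\|\nabla^2W_{\tilde u}(\tilde t_i)\|+Cm^{-7})|E_i|$.

By (18) and (20),

$$\|E^{n+1}\|_2\le CH^2(\zeta+\eta+m^{-7})\,m^{-10}.$$

Choose $c_3$ small, and then $C_2$ so large that $\eta+m^{-7}\le\zeta$. The right-hand side is then at most $m^{-10}$, which closes the induction. Hence $|u_i^n|\le r+\frac12+m^{-10}\le r+1$ for all $n\le n_0$, as required. □

## References

[1] Traonmilin, Y., Aujol, J.-F., Bénard, P.-J., Leclaire, A.: On strong basins of attractions for non-convex sparse spike estimation: upper and lower bounds. J. Math. Imaging Vis. (2024)

[2] Traonmilin, Y., Aujol, J.-F.: The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. Inverse Problems **36**(4), 045003 (2020)

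[3] Traonmilin, Y., Aujol, J.-F., Leclaire, A.: The basins of attraction of the global minimizers of non-convex inverse problems with low-dimensional models in infinite dimension. Information and Inference, iaac011 (2022)

[4] Gribonval, R., Blanchard, G., Keriven, N., Traonmilin, Y.: Statistical learning guarantees for compressive clustering and compressive mixture modeling. Math. Stat. Learn. **3**(2), 165–257 (2021)

[5] Keriven, N., Tremblay, N., Traonmilin, Y., Gribonval, R.: Compressive K-means. In: ICASSP (2017)

[6] Belhadji, A., Gribonval, R.: Revisiting RIP guarantees for sketching operators on mixture models. J. Mach. Learn. Res. **25** (2024)

[7] Poon, C., Keriven, N., Peyré, G.: The geometry of off-the-grid compressed sensing. Found. Comput. Math. **23** (2023)

[8] Ferreira Da Costa, M., Chi, Y.: Local geometry of nonconvex spike deconvolution from low-pass measurements. arXiv:2208.10073 (2022)

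[9] Kalra, M., Ferreira Da Costa, M., Lee, K.: Characterization of the basin of convexity for multi-snapshot spike deconvolution via variable projection. arXiv:2607.09593 (2026)

[10] Michelena, S., Ferreira Da Costa, M., Picheral, J.: Local geometry of least squares for unmixing signals with parameter-dependent dictionaries. arXiv:2605.00585 (2026)

[11] Tropp, J.A., Gilbert, A.C.: Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans. Inform. Theory **53**(12) (2007)

[12] Rauhut, H.: On the impossibility of uniform sparse reconstruction using greedy methods. Sampl. Theory Signal Image Process. **7**(2) (2008)

[13] Brugiapaglia, S., Dirksen, S., Jung, H.C., Rauhut, H.: Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. Appl. Comput. Harmon. Anal. **53** (2021). arXiv:2005.06994

[14] Chen, Y., Song, D., Xi, X., Zhang, Y.: Local minima structures in Gaussian mixture models. IEEE Trans. Inform. Theory **70** (2024)

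[15] Ma, C., Wang, K., Chi, Y., Chen, Y.: Implicit regularization in nonconvex statistical estimation. Found. Comput. Math. **20** (2020)

[16] Bayati, M., Lelarge, M., Montanari, A.: Universality in polytope phase transitions and message passing algorithms. Ann. Appl. Probab. **25**(2) (2015)

[17] Candès, E.J., Romberg, J., Tao, T.: Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inform. Theory **52**(2) (2006)
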